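\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theorem}[propo]{Theorem}
\newtheorem{definition}[propo]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AMPT}{{\sf AMP.T}}
\newcommand{\SE}{{\rm SE}}
\newcommand{\SC}{{\rm SC}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\plim}{p.lim}

\begin{document}

\title{Message Passing and the Lasso at Negative Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
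\maketitle

\begin{abstract}
Donoho, Maleki and Montanari calibrated the threshold of approximate message passing (AMP) against the penalty $\lambda$ of the Lasso. For small thresholds their formula returns $\lambda<0$. This paper asks what the algorithm then computes, and whether state evolution still predicts the Lasso. We assume iid Gaussian matrices, an undersampling ratio in $(0,1)$, iid signals with finite nonzero second moment, and Gaussian noise of positive variance.

At negative penalty the dual of the Lasso is a nonconvex problem: find the farthest point of a random polytope. We prove that the AMP iterates do not converge, although state evolution does. For small $|\lambda|$ their time average, after one projection, nevertheless attains the optimal value to within $O(|\lambda|^3)$ per coordinate. The state evolution prediction exceeds the optimal value by an amount of order exactly $|\lambda|^3$. In this sense the Lasso has a third-order phase transition at basis pursuit.
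\end{abstract}

\section{AMP and Its Calibration}

The data are
\[
y=As_o+w,\qquad s_o\in\reals^N,\quad y,w\in\reals^n,\quad n/N\to\delta\in(0,1).
\]
Throughout, $A,s_o,w$ are independent and have iid entries. Those of $A$ are $N(0,1/n)$, those of $w$ are $N(0,v)$ with $v>0$, and those of $s_o$ are distributed as $X\sim F$ with $0<\E X^2<\infty$. We write `whp' for `with probability tending to one as $N\to\infty$, all other parameters being fixed'. Unmarked norms are Euclidean.

Let $\eta(x;\theta)=\sign(x)(|x|-\theta)_+$. The algorithm $\AMPT(\tau)$ of Donoho, Maleki and Montanari \cite{DMM2} starts from $x^0=0$, $z^{-1}=0$ and iterates
\begin{equation}\label{eq:amp}
z^t=y-Ax^t+b_tz^{t-1},\qquad x^{t+1}=\eta(x^t+A^*z^t;\theta_t).
\end{equation}
Here $b_t=\|x^t\|_0/n$ and $\theta_t=\tau\sigma_t$, where $\sigma_t^2$ is the effective variance given by state evolution.

\subsection{State Evolution}

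We need state evolution for several iterations jointly. Put $X_0=0$ and $X_{t+1}=\eta(X+H_t;\theta_t)$, where $(V,H_0,H_1,\dots)$ is a centered Gaussian sequence, independent of $X$, with
\begin{equation}\label{eq:cov}
\E V^2=\E VH_t=v,\qquad \E H_sH_t=v+\frac1\delta\E(X_s-X)(X_t-X),\qquad \sigma_t^2=\E H_t^2 .
\end{equation}

\begin{propo}[\cite{BM11,BMN}]\label{prop:se}
Let $h^t=x^t+A^*z^t-s_o$ and fix $T$. The empirical law of the coordinates of $(s_o,A^*w,h^0,\dots,h^T)$ converges in the Wasserstein distance $W_2$ to the law of $(X,V,H_0,\dots,H_T)$. The Gram matrix of $(w,z^0,\dots,z^T)/\sqrt n$ converges to the covariance of $(V,H_0,\dots,H_T)$. Both limits hold in probability. The same is true from $x^0=\alpha s_o$, $X_0=\alpha X$, for any constant $\alpha\ne1$.
\end{propo}

The vector $A^*w$ is included by prepending to the general recursion of \cite{BMN} one step with constant nonlinearities. The covariance \eqref{eq:cov} is nonsingular, by induction: if $(H_0,\dots,H_t)$ has a density, then $X_0-X,\dots,X_{t+1}-X$ are linearly independent.

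\subsection{The Negative Branch}

Let $Z\sim N(0,1)$ be independent of $X$, and define $\tau_{\min}>0$ by $\E\,\eta(Z;\tau_{\min})^2=\delta$. For $\tau>\tau_{\min}$ the map $\Psi:\sigma_t^2\mapsto\sigma_{t+1}^2$ is concave, and $\sigma_t^2$ converges to its unique fixed point $\sigma^2$ \cite{DMM}, \cite[Prop.~1.3]{BM12}. Thus
\begin{equation}\label{eq:fp}
\delta(\sigma^2-v)=\E\big(\eta(X+\sigma Z;\theta)-X\big)^2,\qquad\theta=\tau\sigma .
\end{equation}
In terms of the equilibrium detection rate $D=\prob\{|X+\sigma Z|>\theta\}$, the calibration of \cite{DMM2} reads
\begin{equation}\label{eq:cal}
\lambda(\tau)=(1-D/\delta)\,\theta .
\end{equation}
This function goes from $-\infty$ to $+\infty$ on $(\tau_{\min},\infty)$ \cite[Prop.~1.4]{BM12}. It has a single zero $\tau_0$, and $\lambda'(\tau_0)>0$ (Lemma \ref{lem:cal}).

For $\tau>\tau_0$ it was predicted in \cite{DMM2} that $\AMPT(\tau)$ matches the Lasso with penalty $\lambda(\tau)$. Bayati and Montanari proved this \cite{BM12}. The path $\lambda>0$ was studied further in \cite{MMB,MM}, and its endpoint $\lambda=0$ in \cite{LW}. We know of no study of the remaining range $\tau_{\min}<\tau<\tau_0$. There state evolution still has a stable fixed point, but the calibrated penalty is negative. Is the algorithm solving a Lasso with that penalty?

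\section{The Lasso at Negative Penalty}

For $\lambda<0$ the cost $\frac12\|y-Ax\|^2+\lambda\|x\|_1$ is unbounded below. The Lasso equations
\begin{equation}\label{eq:kkt}
A^*(y-Ax)\in\lambda\,\partial\|x\|_1
\end{equation}
still make sense, and so does the dual problem.

\begin{definition}{\bf Lasso Value}.
Let $K=\{u\in\reals^n:\|A^*u\|_\infty\le1\}$. For $\lambda\in\reals$ and $\tau>0$,
\[
L_N(\lambda)=\frac1N\max_{u\in K}\Big\{\ip yu-\frac\lambda2\|u\|^2\Big\},\qquad
M_N(\tau)=\frac1N\max\big\{\ip yu:\ u\in K,\ \|u\|^2=n/\tau^2\big\},
\]
with $\max\emptyset=-\infty$.
\end{definition}

For every $\lambda\ne0$, the least cost of a solution of \eqref{eq:kkt} is $N\lambda L_N(\lambda)$. Indeed, a solution $x$ gives a point $u=(y-Ax)/\lambda\in K$, whose objective is the cost of $x$ divided by $\lambda$. Conversely, the Lagrange multipliers at a maximizer solve \eqref{eq:kkt}.

For $\lambda>0$ the maximizer is the point of $K$ nearest to $y/\lambda$. At $\lambda=0$ we obtain the value of basis pursuit. For $\lambda<0$ the maximizer is the point of $K$ \emph{farthest} from $y/\lambda$. The value $M_N(\tau)$ belongs to the same problem with the norm of $u$ prescribed.

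Taking $u=z^t/\theta_t$ for large $t$ suggests the following formulas.

\begin{definition}{\bf Predicted Values}.
Let $Y=X+\sigma Z$, $x_*=\eta(Y;\theta)$ and $g_*=(Y-x_*)/\theta$. For $\tau>\tau_{\min}$, and for $\lambda$ near zero with $\tau(\lambda)$ the local inverse of \eqref{eq:cal},
\[
M_\SE(\tau)=\frac{\delta v}\theta+\E\,Xg_*,\qquad
L_\SE(\lambda)=M_\SE(\tau(\lambda))-\frac{\delta\lambda}{2\tau(\lambda)^2}.
\]
\end{definition}

The function $L_\SE$ is smooth across $\lambda=0$.

\section{Consequences of a Negative Calibration}

\subsection{Nonconvergence of the Algorithm, and Its Time Average}

\begin{definition}{\bf Persistent Variance}.
With $Z'$ a further independent standard normal, let
\[
J(m)=\frac1\delta\,\E\Var\Big(\eta\big(X+\sqrt{\sigma^2-m}\,Z+\sqrt m\,Z';\theta\big)\,\Big|\,X,Z\Big),\qquad 0\le m\le\sigma^2 .
\]
The persistent variance $\omega=\omega(\tau)$ is the highest fixed point of $J$.
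\end{definition}

Let $\bar x_T=T^{-1}\sum_{t<T}x^t$ and $\bar u_T=\sum_{t<T}z^t/\sum_{t<T}\theta_t$. Let $u_T$ be the Euclidean projection of $\bar u_T$ on $K$. Computing this projection is an ordinary convex Lasso problem.

\begin{theorem}\label{thm:amp}
Let $\tau>\tau_{\min}$ and $\lambda=\lambda(\tau)$. Then $\omega>0$ if and only if $\lambda<0$. Moreover:
\begin{enumerate}
\item $\plim_N\|x^s-x^t\|^2/N\to2\delta\omega$ as $s,t\to\infty$ with $s\ne t$.
\item For any $\iota>0$ and all sufficiently large $T$, whp the quantities
\[
\frac{\ip y{u_T}}N,\qquad\frac{\|u_T\|^2}n,\qquad\frac{\|\bar x_T-s_o\|^2}N,\qquad\frac{\|y-A\bar x_T-\lambda u_T\|^2}N
\]
are within $\iota$ of $M_\SE(\tau)$, $(\sigma^2-\omega)/\theta^2$, $\delta(\sigma^2-v-\omega)$ and $0$ respectively.
\end{enumerate}
\end{theorem}

Below $\tau_0$, then, the late iterates are the vertices of a regular simplex. Consecutive iterates are as far apart as any others. The exponential convergence discussed in \cite[Sec.~III.A]{DMM2} holds for the effective variance, but the vectors $x^t$ keep moving. Averaging removes this motion and yields a point of $K$.

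The condition $D>\delta$ is the de Almeida--Thouless instability of this model. Its connection with convergence of the iterates was established by Bolthausen for spin glasses \cite{Bolt}, and derived heuristically for nonconvex penalties in \cite{SX}. Part 1 applies the two-time method of \cite{Bolt,BM12}.

\subsection{Failure of the State Evolution Prediction}

State evolution predicts $DN$ active constraints, which is more than $n$ when $\lambda<0$. Almost surely no point of $K$ has more than $n$. Our main estimate measures the price of this discrepancy.

\begin{theorem}\label{thm:gap}
For every $\tau>\tau_{\min}$ and $\iota>0$, whp $M_N(\tau)\le M_\SE(\tau)+\iota$. For every $\tau_1\in(\tau_{\min},\tau_0)$ there is $c=c(\tau_1,\delta,v,F)>0$ such that, for each $\tau\in[\tau_1,\tau_0)$, whp
\[
M_N(\tau)\le M_\SE(\tau)-c\,|\lambda(\tau)|^3 .
\]
\end{theorem}

The first assertion is the usual consequence of Gordon's inequality \cite{Gordon,TOH}. In nonconvex problems that satisfy the stability condition, AMP can be used to show that such a bound is attained \cite{VDGK}. The second assertion is a quantitative converse for the Lasso: the bound is missed at every point of the unstable branch.

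\subsection{Phase Transition at Basis Pursuit}

Let $p$ be the density of $|X+\sigma Z|$ at $\theta$, and let $C_*=9\pi\delta^3/(8p^2\theta^4)$, evaluated at $\tau=\tau_0$.

\begin{theorem}\label{thm:third}
There are $\lambda_1,c>0$, depending on $(\delta,v,F)$, such that $\plim_NL_N(\lambda)=L_\SE(\lambda)$ for $0\le\lambda\le\lambda_1$, while for each $\lambda\in[-\lambda_1,0)$, whp
\[
c\,|\lambda|^3\ \le\ L_\SE(\lambda)-L_N(\lambda)\ \le\ (C_*+o(1))\,|\lambda|^3 .
\]
Here $o(1)$ is deterministic and vanishes as $\lambda\uparrow0$. The right inequality also holds with $L_N(\lambda)$ replaced by the value of the point $u_T$ from $\AMPT(\tau(\lambda))$, for some $T$ that depends on $\lambda$ but not on $N$.
\end{theorem}

The case $\lambda\ge0$ is known \cite{BM12,MM,LW} and is included for comparison. The theorem says that the calibration survives the loss of convexity to second order in $\lambda$, and fails at the third. The averaged algorithm is optimal up to $O(|\lambda|^3)$. By contrast, reusing the dual solution of basis pursuit follows only the tangent to $L_\SE$ at zero, and loses order $\lambda^2$. We do not identify the coefficient of $|\lambda|^3$, nor prove that $L_N(\lambda)$ has a limit for $\lambda<0$.

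The closest relative of this problem is the spherical perceptron with negative margin. Stojnic improved on Gordon's bound for that model \cite{Stojnic}, and Franz and Parisi related its replica symmetry breaking to jamming and to the count of active constraints \cite{FP}. El Alaoui and Sellke gave an algorithm under a full replica symmetry breaking hypothesis \cite{ES}. Montanari, Zhong and Zhou found the capacity asymptotically for very negative margin \cite{MZZ}. Theorem \ref{thm:third} concerns the onset of nonconvexity. It gives the order of the correction there from both sides, with no hypothesis on symmetry breaking.

\section{Proofs}

Constants $c,C>0$ may change from line to line. They depend on $(\delta,v,F)$ and are uniform for $\tau$ in a compact subset of $(\tau_{\min},\infty)$.

\subsection{The Calibration Curve}

\begin{lemma}\label{lem:cal}
The functions $\sigma,\lambda,M_\SE$ of $\tau$ are smooth, and $\lambda'(\tau)>0$ wherever $\lambda(\tau)\ge0$. Also
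\begin{equation}\label{eq:der}
\frac{d}{d\beta}M_\SE(1/\beta)=\delta\beta\,\lambda(1/\beta).
\end{equation}
Given $\rho\in\reals$ and a random variable $g$ with $|g|\le1$, define $e$ by $\E(g-Z/\tau)^2=\delta(\tau^{-2}-v\rho^2-e)$. Then
\begin{equation}\label{eq:deficit}
M_\SE(\tau)-\delta v\rho-\E Xg=\frac{\delta v}{2\theta}(\theta\rho-1)^2+\frac{\delta\theta}2e+\frac\theta2\E(g-g_*)^2+\E(|x_*|-x_*g).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Psi$ is concave with $\Psi(0)=v>0$, its slope $\SC$ at the fixed point is less than one. Smoothness follows from the implicit function theorem.

Regard $b=D/\delta$ and the right side $R$ of \eqref{eq:fp} as functions of $(\sigma,\theta)$. Gaussian integration by parts gives $\sigma R_\sigma=2\delta\sigma^2a_1$ and $\theta R_\theta=2\delta\sigma^2a_2$, where
\[
a_1=b+\sigma b_\sigma+\theta b_\theta,\qquad a_2=\tau^2b+\theta b_\theta,\qquad \SC=a_1+a_2 .
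\]
By \eqref{eq:fp}, $j=d\log\sigma/d\log\tau$ satisfies $j=a_1j+a_2(1+j)$. Therefore
\[
\frac{\tau\lambda'}\theta=(1-a_1)j+1-b-\theta b_\theta=\frac{a_2^2}{1-\SC}+1-b+\tau^2b,
\]
which is positive when $b\le1$. (For $\lambda>0$, compare \cite{MMB}.)

Next put
\[
\ell=\delta v\rho+\E Xg+\tfrac\theta2\big\{\delta\beta^2-\delta v\rho^2-\E(g-\beta Z)^2\big\}.
\]
At $\beta=1/\tau$ the braces equal $\delta e$, and $\ell$ differs by a constant from $\delta v(\rho-\theta\rho^2/2)+\E(gY-\theta g^2/2)$. It is maximized at $(g,\rho)=(g_*,1/\theta)$. There the braces vanish by \eqref{eq:fp}, so the maximum is $M_\SE(\tau)$. Substituting $Y=\theta g_*+x_*$ and completing squares gives \eqref{eq:deficit}.

Finally, view $\max_{g,\rho}\ell$ as a function of $(\theta,\beta)$. At equilibrium its $\theta$-derivative is zero, because the braces vanish. Its $\beta$-derivative is $\theta\delta\beta+\theta\E Z(g_*-\beta Z)=\theta\beta(\delta-D)$. This gives \eqref{eq:der}.
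\end{proof}

\subsection{Thresholding Two Correlated Observations}

Let $Y=X+\sigma Z$ and $Y'=X+\sigma Z'$, where now $Z,Z'$ are jointly Gaussian standard normals, independent of $X$. Put
\[
d^2=\E(Y-Y')^2,\qquad \bar Y=(Y+Y')/2,\qquad W=(Y-Y')/2 .
\]
Then $W\sim N(0,d^2/4)$ is independent of $\bar Y$.

\begin{lemma}\label{lem:pair}
Suppose $\Var(\bar Y-X)\ge v/4$. Then $\bar Y$ has density at most $C$, and
\[
\E\big(\eta(Y;\theta)-\eta(Y';\theta)\big)^2=Dd^2-Q,
\]
where $Q\ge cd^3$, and $Q=(1+o(1))\frac13\sqrt{2/\pi}\,p\,d^3$ as $d\to0$.
\end{lemma}

\begin{proof}
The density of $\bar Y$ is a Gaussian convolution with variance in $[v/4,\sigma^2]$. It is bounded, Lipschitz, and bounded below on bounded sets.

Write $x=\eta(Y;\theta)$ and $x'=\eta(Y';\theta)$. Integration by parts gives $\E(x-x')(Y-Y')=Dd^2$. Hence
\[
Q=\E(x-x')\big((Y-x)-(Y'-x')\big),
\]
and the integrand is nonnegative. On the event $\{d/2\le W\le d,\ |\bar Y-\theta|\le d/4\}$, which has probability at least $cd$, the integrand is at least $(d/4)\min(d/4,2\theta)\ge cd^2$.

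When $|W|\le\theta$ the integrand equals $(W^2-(|\bar Y|-\theta)^2)_+$. Integrating over $\bar Y$ gives $Q=(1+o(1))\frac43p\,\E|W|^3$, as claimed.
\end{proof}

\subsection{Dynamics of the Iterates: Proof of Theorem \ref{thm:amp}}

By the Hermite expansion, $J(m)=\sum_{i\ge1}\alpha_i(1-(1-m/\sigma^2)^i)$ with $\alpha_i\ge0$. Some $\alpha_i$ with $i\ge2$ is positive, since $\eta$ is not affine. So $J$ is increasing and strictly concave, with $J(0)=0$ and $J(\sigma^2)\le\sigma^2-v$. Lemma \ref{lem:pair} with $d^2=2m$ gives
\begin{equation}\label{eq:J}
J(m)=\frac D\delta\,m-\frac Q{2\delta}.
\end{equation}
Thus $J'(0)=D/\delta$, and $\omega>0$ exactly when $\lambda<0$. The iterates of $J$ converge to $\omega$ uniformly on $[\omega/4,\sigma^2]$.

Put $\omega_{st}=\frac12\E(H_s-H_t)^2=\frac1{2\delta}\E(X_s-X_t)^2$. Since $\sigma_t\to\sigma$,
\[
\omega_{s+1,t+1}=J(\omega_{st})+o(1)\qquad\text{as }\min(s,t)\to\infty,
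\]
provided $\omega_{st}\le\sigma^2$. Part 1 therefore follows once we show that $\omega_{st}\in[\omega/4,\sigma^2]$ for all large $s\ne t$.

For the upper bound it suffices that $\E H_sH_t\ge v$. This follows by induction from \eqref{eq:cov}. Given $X$, the estimates $X_s,X_t$ are nondecreasing functions of nonnegatively correlated Gaussians, and both are biased towards zero.

For the lower bound suppose $\omega>0$. Let $\nu_t=\Var(H_t\mid H_0,\dots,H_{t-1})>0$, and let $J_t$ be $J$ with $(\sigma_t,\theta_t)$ in place of $(\sigma,\theta)$. By \eqref{eq:cov}, $\delta\nu_{t+1}$ is at least the squared $L^2$ distance from $X_{t+1}-X$ to the span of $X_0-X,\dots,X_t-X$. This span consists of functions of $(X,H_0,\dots,H_{t-1})$. Hence $\nu_{t+1}\ge J_t(\nu_t)$. Now $J_t$ is increasing and concave, and $J_t(\omega/2)\to J(\omega/2)>\omega/2$. So there is $a>1$ with $\nu_{t+1}\ge a\min(\nu_t,\omega/2)$ for all large $t$. Eventually $\nu_t\ge\omega/2$, and then $\omega_{st}\ge\nu_t/2\ge\omega/4$ for $s<t$.

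We first prove part 2 with $\bar u_T$ in place of $u_T$. The second and third limits follow from $\E H_sH_t\to\sigma^2-\omega$ for $s\neq t$. The first follows from $y=z^0$ and
\[
\delta\,\E H_0H_t=\delta v+\E X(X-X_t)\to\theta M_\SE(\tau).
\]
The fourth follows by averaging $y-Ax^t=z^t-b_tz^{t-1}$, since $\plim_Nb_t\to D/\delta$.

It remains to control the projection. By \eqref{eq:amp}, $A^*z^t=x^{t+1}-x^t+\theta_tg^t$ with $\|g^t\|_\infty\le1$. The differences telescope. So whp $A^*\bar u_T$ is within $C\sqrt N/T$ of the cube $[-1,1]^N$.

Whp the singular values of $A$ lie in $[c,C]$, and $\|x\|\le C\|x\|_1/\sqrt N$ on $\ker A$ (Kashin's theorem, see \cite{AGM}). Splitting $x$ along $\ker A$ gives
\[
\|x\|\le C\big(\|Ax\|+\|x\|_1/\sqrt N\big)\qquad\text{for all }x .
\]
Let $f$ be a unit vector. By linear programming duality, $\max_{u\in K}\ip fu=\|x\|_1$ for some $x$ with $Ax=f$. Then
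\[
\ip f{\bar u_T}=\ip x{A^*\bar u_T}\le\|x\|_1+\frac{C\sqrt N}T\|x\|\le\Big(1+\frac CT\Big)\max_{u\in K}\ip fu+\frac{C\sqrt N}T .
\]
Since $K$ lies in a ball of radius $C\sqrt N$, we get $\|u_T-\bar u_T\|\le C\sqrt N/T$. \qed

\subsection{Gaussian Comparison Given the Iterates}

The proof of Theorem \ref{thm:gap} has three steps. We run AMP on a slightly resampled matrix and apply Gordon's inequality given its iterates. We deduce that a nearly optimal point has too many nearly active constraints, in one of a few patterns known from those iterates. The resampled randomness then excludes every pattern. Applying a Gaussian comparison after conditioning on AMP is an idea of Celentano \cite{Cel}. Excluding degeneracy by a small perturbation is familiar from smoothed analysis \cite{ST}.

Fix $\tau>\tau_{\min}$, $\eps\in[0,1]$ and an integer $T\ge0$. Take $A'$ with iid $N(0,1/n)$ entries and $\xi\sim N(0,I_N)$, independent of each other and of $(s_o,w)$. Set
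\begin{equation}\label{eq:resample}
a'=A'^*w,\qquad a=\sqrt{1-\eps^2}\,a'+\eps\frac{\|w\|}{\sqrt n}\,\xi,\qquad A=A'+\frac{w(a-a')^*}{\|w\|^2}.
\end{equation}
Then $(A,s_o,w)$ has the law of the model.

Until the end of the proof of Theorem \ref{thm:gap}, $x^t,z^t,h^t$ are the iterates for the matrix $A'$ and the data $A's_o+w$. We start them from $x^0=\alpha s_o$ with $(1-\alpha)^2\E X^2=\delta(\sigma^2-v)$. Then $\sigma_t=\sigma$ and $\theta_t=\theta$ for all $t$. These iterates are independent of $\xi$.

Let $\cF$ be generated by $s_o,w,\xi,a'$ and $(x^t,z^t,h^t)_{t\le T}$. Write
\[
\rho(u)=\frac{\ip wu}{\|w\|^2},\qquad {\rm val}(u,g)=\frac{\ip wu+\ip{s_o}g}N,
\]
so that ${\rm val}(u,A^*u)=\ip yu/N$. Below, $\Gamma$ and $g$ denote both vectors and their scalar limits.

\begin{lemma}\label{lem:gordon}
Let $\cD_N$ be an $\cF$-measurable compact set of pairs $(u,g)$ with $\|u\|^2=n/\tau^2$ and $\|g\|_\infty\le1$. Suppose that $\prob\{(u,A^*u)\in\cD_N\text{ for some }u\}$ does not tend to zero.

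Then along a subsequence there are realizations of $\cF$, pairs $(u,g)\in\cD_N$ and vectors $\Gamma$ such that $\rho(u)\to\rho$ and the empirical law of $(s_o,h^0,\dots,h^T,\Gamma,g)$ converges in $W_2$. Its limit $(X,H_0,\dots,H_T,\Gamma,g)$ has these properties:
\begin{enumerate}
\item $(H_0,\dots,H_T,\Gamma)$ is centered Gaussian and independent of $X$, with $H_t$ as in \eqref{eq:cov} and $\E\Gamma^2=\tau^{-2}$. If $\rho\ge0$, then $\Var(\theta\Gamma+H_t)\ge v$.
\item With $Z=\tau\Gamma$, the number $e$ of Lemma \ref{lem:cal} is nonnegative.
\item For $t\le T$,
\[
\E(\theta\Gamma-H_t)^2\le\frac1\delta\E(X+\theta\Gamma-\theta g-X_t)^2+\theta^2e+2v(\theta\rho-1)^2+4v\eps^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q^t=x^t-s_o$, $\cX={\rm span}(q^0,\dots,q^T)$ and $\cZ={\rm span}(w,z^0,\dots,z^T)$. The iteration successively reveals $A'$ on $\cX$ and $A'^*$ on $\cZ$. Moreover $A'q^t=w-z^t+b_tz^{t-1}\in\cZ$. So given $\cF$ we may write
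\[
A'=P_{\cZ}A'+P_{\cZ}^\perp GP_{\cX}^\perp,
\]
where the first term is known and $G$ is a fresh copy of $A'$ \cite{Bolt,BM11}. With $u_\perp=P_{\cZ}^\perp u$,
\[
A^*u=\phi(u)+P_{\cX}^\perp G^*u_\perp,\qquad\phi(u)=A'^*P_{\cZ}u+\rho(u)(a-a').
\]

We use Gordon's inequality in the following form \cite{Gordon,TOH}. For continuous families $f_i,f'_j,\psi_{ij}$ on compact index sets, and independent standard Gaussian vectors $\gamma,\gamma'$,
\[
\prob\Big\{\min_i\max_j\big[\ip{f_i}{Gf'_j}+\psi_{ij}\big]\le0\Big\}\le
2\,\prob\Big\{\min_i\max_j\Big[\frac{\|f_i\|\ip\gamma{f'_j}+\|f'_j\|\ip{\gamma'}{f_i}}{\sqrt n}+\psi_{ij}\Big]\le0\Big\}.
\]
Apply it, given $\cF$, to $\min_{\cD_N}\max_{\|f\|\le1}\ip f{A^*u-g}$. With probability not tending to zero, some $(u,g)\in\cD_N$ then satisfies
\begin{equation}\label{eq:aux}
P_{\cX}(g-\phi(u))=0,\qquad
\Big\|P_{\cX}^\perp\Big(g-\phi(u)-\frac{\|u_\perp\|}{\sqrt n}\gamma\Big)\Big\|\le\frac{\|\gamma'\|}{\sqrt n}\|u_\perp\| .
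\end{equation}
Choose a sequence of realizations on this event along which the limits of Proposition \ref{prop:se} hold, jointly with the independent Gaussian vectors $\xi,\gamma$. We may also require $\|\gamma'\|^2/n\to1$ and $\|P_{\cX}\gamma\|=o(\sqrt N)$.

Write $P_{\cZ}u=\rho'w+\sum_tc_t(z^t-w)$. The limiting Gram matrix is nonsingular, so the coefficients are bounded. Also $\rho'=\rho(u)+o(1)$. Using $A'^*z^t=h^t-q^t$, we can rewrite \eqref{eq:aux} as $g=\Gamma+r+o(\sqrt N)$, where
\[
\Gamma=\rho(u)\,a+\sum_tc_t(h^t-a')+\frac{\|u_\perp\|}{\sqrt n}\gamma,\qquad
r=-\sum_tc_tq^t+r_\perp,\qquad r_\perp\perp\cX,\quad\|r_\perp\|\le\|u_\perp\| .
\]
Pass to a subsequence on which the coefficients, the normalized norms and the joint empirical law converge. The convergence is in $W_2$, since $g$ is bounded.

Let $\tilde V$ be the limit of $a$. It has variance $v$ and correlation $\sqrt{1-\eps^2}$ with $V$. The pair $(V,\tilde V)$ is independent of the variables $H_t-V$. By \eqref{eq:cov}, the covariance of $(H_t-V)_t$ is the limiting Gram matrix of both $(z^t-w)_t/\sqrt n$ and $(q^t)_t/\sqrt n$. Property 1 follows. Computing $\|r\|^2$ gives
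\[
e=\lim\frac{\|u_\perp\|^2-\|r_\perp\|^2}n\ge0 .
\]
Computing $\|\theta r+q^t\|^2$ in the same way gives
\[
\E(\theta\Gamma-H_t)^2=\E(\theta\rho\tilde V-V)^2+\frac1\delta\E\big(\theta(g-\Gamma)+X_t-X\big)^2+\theta^2e .
\]
Property 3 follows because $\E(\tilde V-V)^2\le2v\eps^2$.
\end{proof}

Along the sequence in this lemma, ${\rm val}(u,g)\to\delta v\rho+\E Xg$, and all four terms on the right of \eqref{eq:deficit} are nonnegative. Taking $\cD_N=\{{\rm val}\ge M_\SE+\iota\}$ proves the first assertion of Theorem \ref{thm:gap}.

\subsection{Active Patterns of Nearly Optimal Points}

Now let $\tau\in[\tau_1,\tau_0)$ and $\mu=|\lambda(\tau)|$, so that $D=\delta+\delta\mu/\theta$. With $\bar\mu$ the maximum of $|\lambda|$ on $[\tau_1,\tau_0]$, choose
\[
\eps=(\mu/\bar\mu)^{3/2},\qquad T=\lceil4\sigma^2/\mu^3\rceil,\qquad k=\lceil\delta\mu N/(2\theta)\rceil .
\]
Let $Y^T=s_o+h^T$ and $\Delta_j=\big||Y^T_j|-\theta\big|$. Let $I_{-1}=(-\infty,-\theta]$, $I_0=[-\theta,\theta]$ and $I_1=[\theta,\infty)$. The admissible patterns are
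\[
\cS=\Big\{\chi\in\{-1,0,1\}^N:\ \|\chi\|_0\ge n+k,\quad\sum_j\dist(Y^T_j,I_{\chi_j})\le C_1\mu^2N\Big\}.
\]

\begin{lemma}\label{lem:pattern}
There are $C_1,C_2,\kappa_0>0$, uniform in $\tau\in[\tau_1,\tau_0)$, such that the following holds whp for each $\kappa\in(0,\kappa_0]$. Every $u\in K$ with $\|u\|^2=n/\tau^2$ and $\ip yu/N\ge M_\SE(\tau)-\kappa\mu^3$ satisfies, with $g=A^*u$,
\begin{equation}\label{eq:slack}
\theta\rho(u)>\frac12\qquad\text{and}\qquad\min_{\chi\in\cS}\ \sum_{j:\chi_j\ne0}(\mu+\Delta_j)\,|g_j-\chi_j|<C_2\kappa\mu^3N .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cD_N$ be the compact set of pairs with ${\rm val}\ge M_\SE-\kappa\mu^3$ that violate \eqref{eq:slack}. If the claim fails, Lemma \ref{lem:gordon} provides a convergent sequence of such pairs. We show that they eventually satisfy \eqref{eq:slack}, a contradiction. We take $\kappa_0\le1$, and no constant below depends on $\kappa$.

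Put $Y=X+\theta\Gamma$, with $x_*,g_*$ as before. Each term on the right of \eqref{eq:deficit} is at most $\kappa\mu^3$. For small $\kappa_0$ this gives $\theta\rho>1/2$. By property 1, Lemma \ref{lem:pair} then applies to $Y$ and $Y'=X+H_t$.

\emph{Step 1: $Y$ is within $C\mu$ of the last iterate.} Let $d_t^2=\E(\theta\Gamma-H_t)^2$ and $x'=X_{t+1}=\eta(Y';\theta)$. Since $Y-\theta g=x_*+\theta(g_*-g)$, property 3 gives, for $t<T$,
\[
\delta d_{t+1}^2\le\E(x_*-x')^2+2\theta\,\E x_*(g_*-g)+2\theta\,\E x'(g-g_*)+C\mu^3 .
\]
The first term is at most $Dd_t^2-cd_t^3$. The second equals $2\theta\,\E(|x_*|-x_*g)\le C\mu^3$.

In the third term, the integrand is positive only if $x'\ne0$ and $g_*\ne\sign(x')$. In that case one of $\pm\theta$ lies between $Y$ and $Y'$. Then $|x'|\le2|W|$, and $\bar Y$ is within $|W|$ of $\pm\theta$. Given $W$, the latter event has probability at most $C|W|$. By Cauchy--Schwarz, the third term is at most $Cd_t^{3/2}\mu^{3/2}\le\frac c2d_t^3+C\mu^3$. Altogether,
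\[
d_{t+1}^2\le d_t^2+C\mu\,d_t^2-c\,d_t^3+C\mu^3 .
\]
So there is $C'$ such that $d_t\ge C'\mu$ implies $d_{t+1}^2\le d_t^2-\mu^3$, while $d_t\le C'\mu$ implies $d_{t+1}\le C\mu$. Since $d_0^2\le4\sigma^2$, our choice of $T$ gives $d_T\le C\mu$.

\emph{Step 2: the pattern.} Now take $Y'=X+H_T$. For $c_1\in(0,1]$ let
\[
\chi=\sign(Y)\,\mathbf 1\big\{|x_*|>c_1(\mu+2|W|)\big\}.
\]
Conditioning on $W$, we find $\prob\{\chi\ne0\}\ge D-Cc_1\mu$. Fix $c_1$ so small that this exceeds $\delta+\delta\mu/(2\theta)$.

Next, $\dist(Y',I_\chi)\le\mu+4|W|$. This distance vanishes unless $\bar Y$ is within $\mu+5|W|$ of $\pm\theta$. Hence, for a suitable $C_1$,
\[
\E\dist(Y',I_\chi)\le C\,\E(\mu+5|W|)^2<C_1\mu^2 .
\]

Finally, where $\chi\ne0$ we have
\[
\mu+\big||Y'|-\theta\big|\le\mu+2|W|+|x_*|\le(1+1/c_1)|x_*|,\qquad |x_*|\,|g-\chi|=|x_*|-x_*g .
\]
So the expected weighted slack is at most $(1+1/c_1)\kappa\mu^3$. Take $C_2=2+1/c_1$.

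At finite $N$, define $\chi_j$ by the same rule from the vectors $s_o+\theta\Gamma$ and $Y^T$. The discontinuities of the rule have limiting probability zero, so the three averages above converge to their expectations. For large $N$ we therefore have $\chi\in\cS$, and \eqref{eq:slack} holds.
\end{proof}

\subsection{Excluding the Patterns: Proof of Theorem \ref{thm:gap}}

We first record two events that hold whp and do not involve $\xi$.

\emph{There are few patterns.} Since $X+H_T$ has bounded density, whp
\begin{equation}\label{eq:few}
\sum_je^{-\Delta_j/\mu}\le C\mu N .
\end{equation}
Weighting each $\chi$ by $\exp\{-\sum_j\dist(Y_j^T,I_{\chi_j})/\mu\}$ gives
\begin{equation}\label{eq:count}
|\cS|\le e^{C_1\mu N}\prod_j\big(1+2e^{-\Delta_j/\mu}\big)\le e^{Ck}.
\end{equation}

\emph{Kernels are spread over the coordinates.} For $|S|=n+k$, let $P^S$ be the projector on $\ker A'\cap\reals^S$. This is a uniformly random $k$-dimensional subspace of $\reals^S$. For $B\subseteq S$, the quantity $(\sum_{j\in B}P^S_{jj})^{1/2}$ has mean at most $(k|B|/n)^{1/2}$. It is a $1$-Lipschitz function of the underlying rotation, in the Frobenius norm. By concentration on the rotation group \cite{AGM}, it exceeds its mean by $r$ with probability at most $Ce^{-cnr^2}$. Take $r$ to be a large constant and sum over the at most $3^N$ pairs $(S,B)$. Whp
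\begin{equation}\label{eq:spread}
\sum_{j\in B}P^S_{jj}\le\frac{2k|B|}n+C\qquad\text{for all }S\text{ and }B .
\end{equation}

Condition on $(A',s_o,w)$ satisfying \eqref{eq:few}, \eqref{eq:spread} and $\|w\|^2\ge nv/2$. Fix $\chi\in\cS$ and a set $S$ of $n+k$ indices in its support. By \eqref{eq:spread}, the set $B=\{j:P^S_{jj}>3k/n\}$ has at most $Cn/k$ elements, a number bounded in $N$. So for large $N$ the space
\[
E=\{x\in\ker A'\cap\reals^{S\setminus B}:\ \ip x\chi=0\}
\]
has dimension $m\in[k/2,k]$. Its projector has diagonal entries at most $C\mu$. Define the symmetric convex body
\[
U=\{x\in E:\ \sqrt\mu\,|x_j|\le\mu+\Delta_j\ \text{ for all }j\}.
\]

\v{S}id\'ak's inequality \cite{Sidak} says that $\prob\{|\zeta_j|\le t_j\ \forall j\}\ge\prod_j\prob\{|\zeta_j|\le t_j\}$ for any centered Gaussian vector $\zeta$. Apply it to the standard Gaussian on $E$, whose density is at most one. With \eqref{eq:few} we obtain
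\[
\vol(U)\ge\prod_j\prob\{C|Z|\le1+\Delta_j/\mu\}\ge\exp\Big\{-C\sum_je^{-\Delta_j/\mu}\Big\}\ge e^{-Cm}.
\]
Let $U^\circ$ be the polar of $U$ in $E$. The Blaschke--Santal\'o inequality \cite{AGM} gives $\vol(U)\vol(U^\circ)\le(2\pi e/m)^m$. Hence $\vol(U^\circ)\le(C/m)^m$.

Suppose that some $u$ satisfies \eqref{eq:slack} with this $\chi$ and $g=A^*u$. For $x\in U$, \eqref{eq:resample} gives
\[
\rho(u)\,\eps\frac{\|w\|}{\sqrt n}\ip\xi x=\ip u{Ax}=\ip{g-\chi}x\le C_2\kappa\mu^{5/2}N .
\]
Thus $\ip\xi x\le C\kappa\mu N\le C\kappa m$ for all $x\in U$. That is, $P_E\xi\in C\kappa m\,U^\circ$. The vector $\xi$ is independent of our conditioning, so this has probability at most
\[
(C\kappa m)^m\vol(U^\circ)\le(C\kappa)^m .
\]
For a sufficiently small constant $\kappa$, the sum of these probabilities over $\cS$ is at most $e^{Ck}(C\kappa)^{k/2}$ by \eqref{eq:count}, and tends to zero. By Lemma \ref{lem:pattern}, whp $M_N(\tau)<M_\SE(\tau)-\kappa\mu^3$. \qed

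\subsection{The Phase Transition: Proof of Theorem \ref{thm:third}}

\emph{Lower bound on $L_N$.} By Theorem \ref{thm:amp}, for large $T$ the value of $u_T$ is whp arbitrarily close to
\[
M_\SE(\tau)-\frac{\delta\lambda(\sigma^2-\omega)}{2\theta^2}=L_\SE(\lambda)+\frac{\delta\lambda\,\omega}{2\theta^2}.
\]
For $\lambda\ge0$ we have $\omega=0$. For $\lambda<0$, \eqref{eq:J} at $m=\omega$ reads $Q=2\delta|\lambda|\omega/\theta$. Lemma \ref{lem:pair} first gives $\omega\le C\lambda^2$, and then
\[
\sqrt\omega=(1+o(1))\frac{3\sqrt\pi\,\delta|\lambda|}{2p\theta}.
\]
The loss is therefore $(C_*+o(1))|\lambda|^3$.

\emph{Upper bound on $L_N$.} Let $f(\beta)=M_\SE(1/\beta)$ and $\beta_0=1/\tau_0$. By Lemma \ref{lem:cal}, $f'(\beta_0)=0$ and $f''\le-c$ on a closed interval $I$ centered at $\beta_0$. By \eqref{eq:der}, for small $|\lambda|$ and with $\beta_\lambda=1/\tau(\lambda)$,
\begin{equation}\label{eq:quad}
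f(\beta)-\frac{\delta\lambda\beta^2}2\le L_\SE(\lambda)-c(\beta-\beta_\lambda)^2\qquad(\beta\in I).
\end{equation}

Let $\hat u$ attain $L_N(\lambda)$. We claim that $\|\hat u\|/\sqrt n\in I$ whp. For large $T$, whp $\|u_T\|/\sqrt n\in I$ and $\ip y{u_T}/N\ge f(\beta_\lambda)-\iota$. As $K$ has radius at most $C\sqrt N$, every point $u$ of the segment $[u_T,\hat u]\subset K$ satisfies
\[
\ip yu/N\ge f(\beta_\lambda)-\iota-C|\lambda| .
\]
If the claim failed, one such point would have $\|u\|/\sqrt n$ equal to an endpoint of $I$. There $f\le f(\beta_0)-c$. For small $\iota$ and $|\lambda|$ this contradicts the first assertion of Theorem \ref{thm:gap}.

Now apply Theorem \ref{thm:gap} on a fine finite grid in $I$. Shrinking $\hat u$ to the next grid radius keeps it in $K$, and changes its value by at most $C$ times the mesh. So for every $\iota>0$, whp
\[
L_N(\lambda)\le\max_{\beta\in I}\Big\{f(\beta)-\frac{\delta\lambda\beta^2}2-c\,\big(-\lambda(1/\beta)\big)_+^3\Big\}+\iota .
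\]
For $\lambda\ge0$, \eqref{eq:quad} finishes the proof. For $\lambda<0$, choose a constant $c'$ so that $|\beta-\beta_\lambda|\le c'|\lambda|$ implies $-\lambda(1/\beta)\ge|\lambda|/2$. For such $\beta$ the last term in braces subtracts at least $c|\lambda|^3$. For all other $\beta$, \eqref{eq:quad} subtracts at least $c\lambda^2$. Taking $\iota$ small gives $L_N(\lambda)\le L_\SE(\lambda)-c|\lambda|^3$ whp. \qed

\end{document}
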